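\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\journal{arXiv.org}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corl}[thm]{Corollary}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Following the Newton path with function values \\ and one Jacobian: a dimension-free method \\ with the sharp exponent $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many function evaluations are needed for solving a system of nonlinear equations $F(x)=0$ when the Jacobian is known only at the initial point $x_0$. It is assumed that the Newton path from $x_0$ reaches a solution, that the inverse Jacobian is bounded by $1/\mu$ on this path, and that the Jacobian is $L$-Lipschitz in the operator norm on the balls of radius $\mu/L$ centered on the path. Let $h=L\|F(x_0)\|/\mu^2\ge1$. We construct a multipoint difference method which reduces the residual by a factor $\varepsilon$ in $O(h^4e^{\pi h/2}(h^3+\ln(1/\varepsilon)))$ evaluations without knowing $L$ or $\mu$. The bound does not depend on the dimension and holds in all Banach spaces, with no compactness or monotonicity assumption. The constant $\pi/2$ is sharp: for $h\ge400$ and $\varepsilon\le h^{-3}$, every deterministic method in the Euclidean space $\mathbb{R}^n$ needs, in the worst case, more than $\frac18\min\{n-5,\ e^{\pi h/2-24\sqrt h}\ln(1/\varepsilon)\}$ evaluations. In contrast, Broyden's method and the multipoint secant and interpolation methods with the Li-Fukushima line search may need $n-1$ iterations although $h$ is bounded.
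\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intr}
Let it be required to solve the system of nonlinear equations
\begin{equation}\label{system}
F(x)=0,
\end{equation}
where $F:\mathbb{R}^n\rightarrow\mathbb{R}^n$ is expensive to evaluate. We study methods which are given an initial point $x_0$ and the Jacobian $B_0=F'(x_0)$, and which obtain all further information from values of $F$. Denote $F_0=F(x_0)$ and suppose that $F_0\ne0$. The \emph{cost} of a method is the number of evaluations it makes until one of the evaluated points satisfies
\begin{equation}\label{goal}
\|F(x)\|\le\varepsilon\|F_0\|,
\end{equation}
where $\varepsilon\in(0,1)$. Linear algebra is exact and is not counted.

The best known methods of this kind are Broyden's method \cite{b-65} and its multipoint relatives, such as that of Gay and Schnabel \cite{gs-78}. Li and Fukushima \cite{lf-00} made Broyden's method globally convergent by means of a nonmonotone line search. Burdakov and Kamandi \cite{bk-18} did the same for the multipoint secant and interpolation methods. Both papers assume that a level set
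\begin{equation}\label{Omega}
\Omega=\{x:\ \|F(x)\|\le e^{\eta}\|F_0\|\},\qquad \eta>0,
\end{equation}
is bounded, that $F'$ is nonsingular on $\Omega$, and that it is Lipschitz continuous on the convex hull of $\Omega$. We call these the \emph{level set assumptions}. The experiments in \cite{bk-18} suggest that a fuller use of earlier iterates saves function evaluations, but the theory there does not distinguish between the methods. It leaves open how much can be saved. In particular, since one finite-difference Jacobian costs $n$ evaluations, one would like to know whether the whole problem can be solved at a cost which does not grow with $n$.

The level set assumptions imply the existence of the \emph{Newton path}
\begin{equation}\label{path}
F(\bar x(\lambda))=(1-\lambda)F_0,\quad 0\le\lambda\le1,\qquad \bar x(0)=x_0 .
\end{equation}
Let $1/\mu$ bound the inverse Jacobian on this path, and let $L$ be a Lipschitz constant of $F'$, in the operator norm, on the balls of radius $\mu/L$ centered on the path. We measure the difficulty of the problem by the Kantorovich number
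\begin{equation}\label{h}
h=L\|F_0\|/\mu^2 .
\end{equation}

For $h<1/2$, the chord method $x_{k+1}=x_k-B_0^{-1}F(x_k)$ converges at a rate independent of $n$ \cite{or-70}. For larger $h$, damped Newton-type methods enter the region of quadratic convergence after $O(h)$ steps when the bounds $L$ and $1/\mu$ hold uniformly \cite{n-07,pt-17}. Yudin and Gasnikov \cite{yg-26} give a matching lower bound for Gauss-Newton-type methods on underdetermined systems. Each of these steps uses a new Jacobian. Jacobian-free Newton-Krylov methods \cite{kk-04} avoid forming it, but a Krylov solver may need $n$ products even with an orthogonal matrix \cite{nrt-92}. The Hilbert space theory of Broyden's method in \cite{g-87,ks-91} is local, and the global quasi-Newton rates of \cite{jm-24} are for monotone mappings. We are not aware of a dimension-free bound for general $F$ and arbitrary $h$.

In this paper we show that such a bound exists, and we find its exact exponential growth rate. For $h\ge1$, our method has cost
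$$
O\left(h^4e^{\pi h/2}\left(h^3+\ln(1/\varepsilon)\right)\right)
$$
for every $n$ and every norm, and also in infinite-dimensional Banach spaces. For large $h$ and $\varepsilon\le h^{-3}$, no deterministic method has a dimension-free bound below $e^{\pi h/2-O(\sqrt h)}\ln(1/\varepsilon)$, even in the Euclidean norm. Thus, for $\varepsilon=1/n$, the value $h=(2/\pi)\ln n$ is the asymptotic threshold below which the system can always be solved much more cheaply than one Jacobian can be estimated. The sharp constant refers to $L$ and $\mu$ measured along the path. If they are required to be valid on the whole level set, the upper bound remains true, and we prove the weaker lower bound $e^{c\sqrt h}$.

Like the methods in \cite{bk-18}, ours draws on many earlier iterates. The difference is that it returns to them and takes new differences there. We show that the methods in \cite{bk-18} do not admit a dimension-free bound.

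Several ideas are borrowed. An approximate inverse is carried from iterate to iterate in the methods of Moser and Ulm, see \cite{h-75}. Summing the series for an inverse after a conformal change of variable is the basis of semi-iterative methods \cite{env-85}, and a zero-free strip is used in a similar way in Barvinok's interpolation method \cite{b-16}. The integral which produces the constant $\pi/2$ is that of Bode's gain-phase relation \cite{b-40}. Our lower bound combines a resisting oracle in the style of Nemirovsky \cite{n-92} with Green's function estimates familiar from the theory of Krylov methods \cite{dtt-98}. The main new step is to turn a path of non-commuting Jacobians, which is merely Lipschitz, into an analytic family of invertible operators with no loss in the exponent.

Section~\ref{sec:model} introduces this analytic family, and Section~\ref{sec:alg} states the algorithms based on it. The upper bound is proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses limitations and open questions.

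\section{Multipoint Jacobian model}
\label{sec:model}
Until Section~\ref{sec:lower}, $F$ maps a real Banach space $\mathcal X$ into a real Banach space $\mathcal Y$, and operators carry the induced norm. When complex scalars appear, the spaces are complexified with the norm $\|u+\mathrm{i}v\|=\max_\varphi\|u\cos\varphi-v\sin\varphi\|$. This preserves the norms of real vectors and real operators.

Suppose that points $x_0,\ldots,x_k$ have been found, and denote $J_l=F'(x_l)$. We wish to solve $J_kp=b$. A product of any $J_l$ with a vector can be approximated by one evaluation of $F$, but only $J_0=B_0$ can be inverted.

Let $\pi>\alpha_0>\alpha_1>\dots>\alpha_k>0$. For $l=0,\ldots,k$, let $\psi_l$ be the continuous function on $[0,\pi]$ which is linear between consecutive angles, is constant on $[0,\alpha_k]$ and on $[\alpha_0,\pi]$, equals one at $\alpha_l$, and vanishes at the other angles. These functions are nonnegative and sum to one. We lay out the Jacobians on $[0,\pi]$ by setting
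$$
M(\varphi)=\sum_{l=0}^k\psi_l(\varphi)J_l .
$$
For $j\ge1$, the Fourier cosine coefficients of $M$ are
\begin{equation}\label{coef}
M_j=\sum_{l=0}^kc_{lj}J_l,\qquad
c_{lj}=\frac2\pi\int_0^\pi\psi_l(\varphi)\cos j\varphi\,d\varphi .
\end{equation}
Note that $\sum_l|c_{lj}|\le2$. Our model is the operator function
\begin{equation}\label{model}
A(\zeta)=B_0+\sum_{j=1}^\infty M_j\zeta^j .
\end{equation}
Since $\|M_j\|=O(j^{-2})$, it is continuous for $|\zeta|\le1$ and analytic for $|\zeta|<1$.

By construction, $A(0)=B_0$. We shall see that $A(r)$ is close to $J_k$ when $\alpha_0$ is small and $1-r$ is a small fraction of $\alpha_k$. We shall also see that $A(\zeta)$ is invertible in the whole unit disc if the angles decrease fast enough. Then $J_k^{-1}b$ is approximated by summing the Taylor series $A(\zeta)^{-1}b=\sum_jv_j\zeta^j$ at $\zeta=r$. Its coefficients satisfy
\begin{equation}\label{rec}
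B_0v_0=b,\qquad
B_0v_j=-\sum_{l=0}^kJ_l\Big(\sum_{\nu=1}^jc_{l\nu}v_{j-\nu}\Big),\quad j\ge1 .
\end{equation}
Each coefficient requires only one product with each $J_l$. The number of coefficients needed is governed by $1/\alpha_k$, so the angles should decrease as slowly as invertibility permits.

\section{Multipoint difference algorithms}
\label{sec:alg}
All parameters are determined by a positive integer $H$, which is a guess of $h$. We set
\begin{equation}\label{param}
\begin{gathered}
\delta=\frac1{64H},\qquad m=64H^2,\qquad
\alpha_l=\delta\exp\Big(-\frac\pi2(1+10\delta)\,\delta\,l\Big),\\
N=\big\lceil21\,\delta^{-2}e^{\pi H/2}\big\rceil,\qquad
r=1-\frac1{\delta N},\qquad
\tau=\frac{\delta^3}{N^2}\,\|B_0^{-1}F_0\| .
\end{gathered}
\end{equation}
The products $J_lw$ in \eqref{rec} are replaced by the differences
$$
D_l(w)=\frac{\|w\|}{\tau}\left(F\Big(x_l+\tau\frac{w}{\|w\|}\Big)-F(x_l)\right),
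\qquad D_l(0)=0 .
$$
The values $F(x_l)$ are stored, so each difference costs at most one evaluation.

\begin{tabbing}
\rule{\textwidth}{1pt}\\
{\bf Algorithm~1} \ Approximate solution of $F'(x_k)p=b$.\\
\rule{\textwidth}{0.5pt}\\
\hspace{0.5cm}\=\hspace{0.5cm}\=\hspace{0.5cm}\=\hspace{0.5cm}\=\kill
\textbf{Given:} $x_0,\ldots,x_k$ with $k<m$, a vector $b$, and parameters \eqref{param}.\\
Set $v_0\leftarrow B_0^{-1}b$.\\
\textbf{for} $j=1,\ldots,N$ \textbf{do}\\
\> For $l=0,\ldots,k$, set $w_l\leftarrow\sum_{\nu=1}^jc_{l\nu}v_{j-\nu}$ with $c_{l\nu}$ from \eqref{coef}.\\
\> Set $v_j\leftarrow-B_0^{-1}\sum_{l=0}^kD_l(w_l)$.\\
\textbf{end (for)}\\
\textbf{return} $p=\sum_{j=0}^Nr^jv_j$.\\
\rule{\textwidth}{0.5pt}
\end{tabbing}

The outer method moves along the Newton path through the target values $\bar F_k=(1-k/m)F_0$. If a step fails to halve the distance to the current target, the guess $H$ is increased and the method starts again from $x_0$.

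\begin{tabbing}
\rule{\textwidth}{1pt}\\
{\bf Algorithm~2} \ Multipoint difference method.\\
\rule{\textwidth}{0.5pt}\\
\hspace{0.5cm}\=\hspace{0.5cm}\=\hspace{0.5cm}\=\hspace{0.5cm}\=\kill
\textbf{Given:} $x_0$, $B_0=F'(x_0)$ and $\varepsilon\in(0,1)$.\\
\textbf{for} $H=1,2,\ldots$ \textbf{do}\\
\> Define the parameters by \eqref{param}.\\
\> \textbf{for} $k=0,\ldots,m-1$ \textbf{do}\\
\>\> Set $z\leftarrow x_k$. Set $\varepsilon_k\leftarrow\delta/m$ if $k<m-1$, and $\varepsilon_k\leftarrow\varepsilon$ otherwise.\\
\>\> \textbf{while} $\|F(z)-\bar F_{k+1}\|>\varepsilon_k\|F_0\|$ \textbf{do}\\
\>\>\> Compute $p$ by Algorithm~1 with $b=\bar F_{k+1}-F(z)$.\\
\>\>\> \textbf{if} $\|F(z+p)-\bar F_{k+1}\|>\|b\|/2$ \textbf{then} go to the next $H$.\\
\>\>\> Set $z\leftarrow z+p$.\\
\>\> \textbf{end (while)}\\
\>\> Set $x_{k+1}\leftarrow z$.\\
\> \textbf{end (for)}\\
\> \textbf{return} $x_m$.\\
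\textbf{end (for)}\\
\rule{\textwidth}{0.5pt}
\end{tabbing}

The algorithms use real arithmetic and need no inner products. They are invariant under positive scalings of $x$ and of $F$.

\section{Convergence analysis}
\label{sec:conv}
We make the following assumptions, in which $L$ and $\mu$ are positive constants.

\begin{description}
\item[P1.] There is a continuously differentiable path $\bar x(\lambda)$ satisfying \eqref{path}.
\item[P2.] For each $\lambda\in[0,1]$, $F$ is Fr\'echet differentiable in the open ball of radius $\mu/L$ centered at $\bar x(\lambda)$, and $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y$ in this ball.
\item[P3.] For each $\lambda\in[0,1]$, $F'(\bar x(\lambda))$ is invertible and $\|F'(\bar x(\lambda))^{-1}\|\le1/\mu$.
\end{description}

Outside these balls, $F$ is arbitrary. The assumptions remain true when $L$ is increased, so there is no loss in taking $h\ge1$.

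In $\mathbb{R}^n$, the level set assumptions imply P1--P3 for some $L$ and $\mu$. Indeed, the solution of $\bar x'=-F'(\bar x)^{-1}F_0$, $\bar x(0)=x_0$, satisfies \eqref{path}. It therefore stays in a compact subset of the interior of $\Omega$ and exists on $[0,1]$. For large $L$, the balls in P2 lie in $\Omega$.

In the next three lemmas we consider the normalized situation
\begin{equation}\label{normal}
L=\mu=1,\qquad\|F_0\|=H .
\end{equation}
Denote $\bar x_l=\bar x(l/m)$. Differentiating \eqref{path} gives $\|\bar x'(\lambda)\|\le H$, and hence $\|\bar x_l-\bar x_{l-1}\|\le H/m=\delta$. The lemmas concern points such that
\begin{equation}\label{nodes}
\|x_l-\bar x_l\|\le2\delta^2,\qquad l=0,\ldots,k,\quad k<m .
\end{equation}

We first record what this implies for $M$. By P2, $\|J_l-J_{l-1}\|\le\delta(1+4\delta)$. Every $M(\varphi)$ is then within $\delta/2+4\delta^2\le\delta$ of some $F'(\bar x_l)$. So it is invertible, and
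\begin{equation}\label{Minv}
\|M(\varphi)^{-1}\|\le\frac1{1-\delta} .
\end{equation}
Since $1-e^{-y}\ge y(1-y/2)$ for $y\ge0$, and $\delta\le1/64$, we have
$$
\frac{\alpha_{l-1}-\alpha_l}{\alpha_{l-1}}
\ge\frac\pi2\,\delta(1+10\delta)(1-\delta)\ge\frac\pi2\,\delta(1+8\delta).
$$
Together with $(1+4\delta)/(1+8\delta)\le1-3\delta$, this shows that
\begin{equation}\label{slope}
\|M'(\alpha)\|\le\frac\beta\alpha,\qquad\beta=\frac2\pi(1-3\delta),
\end{equation}
except at the break points. Moreover, $M'$ vanishes outside $[\alpha_k,\alpha_0]$.

The following lemma is the source of the constant $\pi/2$.

\begin{lem}\label{lem:inv}
Let P1--P3, \eqref{normal} and \eqref{nodes} hold. Then, for all $|\zeta|\le1$, the operator $A(\zeta)$ is invertible and $\|A(\zeta)^{-1}\|\le1/\delta$.
\end{lem}
\begin{pf}
Consider first the unit circle. Let $\bar M=\frac1\pi\int_0^\pi M(\varphi)\,d\varphi$. For $0\le\varphi\le\pi$,
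\begin{equation}\label{circle}
A(e^{\pm\mathrm{i}\varphi})=M(\varphi)+(B_0-\bar M)\pm\mathrm{i}\sum_{j=1}^\infty M_j\sin j\varphi .
\end{equation}
Integration by parts gives
\begin{equation}\label{parts}
B_0-\bar M=\frac1\pi\int_0^\pi\alpha M'(\alpha)\,d\alpha,\qquad
M_j=-\frac2{\pi j}\int_0^\pi M'(\alpha)\sin j\alpha\,d\alpha .
\end{equation}
By \eqref{slope}, $\|B_0-\bar M\|\le\beta\alpha_0/\pi\le\delta$.

The sum in \eqref{circle} vanishes at $\varphi=0$ and $\varphi=\pi$. For $0<\varphi<\pi$, it equals $-\frac1\pi\int_0^\pi M'(\alpha)K(\varphi,\alpha)\,d\alpha$, where
$$
K(\varphi,\alpha)=2\sum_{j=1}^\infty\frac{\sin j\alpha\,\sin j\varphi}{j}
=\ln\left|\frac{\tan(\varphi/2)+\tan(\alpha/2)}{\tan(\varphi/2)-\tan(\alpha/2)}\right|\ge0 .
$$
Termwise integration is justified because the series converges in $L^2$ with respect to $\alpha$, and $M'$ is piecewise constant. The substitution $w=\tan(\alpha/2)/\tan(\varphi/2)$, for which $dw/w=d\alpha/\sin\alpha$, yields Bode's integral:
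$$
\int_0^\pi K(\varphi,\alpha)\frac{d\alpha}{\alpha}
\le\int_0^\pi K(\varphi,\alpha)\frac{d\alpha}{\sin\alpha}
=\int_0^\infty\ln\left|\frac{1+w}{1-w}\right|\frac{dw}{w}=\frac{\pi^2}2 .
$$
Hence the sum in \eqref{circle} has norm at most $\beta\pi/2=1-3\delta$. It follows that $\|A(e^{\pm\mathrm{i}\varphi})-M(\varphi)\|\le1-2\delta$. In view of \eqref{Minv}, the assertion holds for $|\zeta|=1$.

To pass to the interior, we deform $M$ into a constant. For $\sigma\in[\alpha_k,\alpha_0]$, let $A_\sigma$ be defined by \eqref{model} with the cosine coefficients of $M(\max\{\varphi,\sigma\})$. This function equals $B_0$ on $[\alpha_0,\pi]$ and satisfies \eqref{Minv} and \eqref{slope}. The above argument therefore gives $\|A_\sigma(\zeta)^{-1}\|\le1/\delta$ for $|\zeta|=1$. The $j$th coefficient of $A_\sigma$ is
$$
-\frac2{\pi j}\int_\sigma^{\alpha_0}M'(\alpha)\sin j\alpha\,d\alpha .
$$
It is continuous in $\sigma$ and is $O(j^{-2})$ uniformly in $\sigma$. Thus $\sigma\mapsto A_\sigma$ is uniformly continuous in the supremum norm over the closed disc.

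Suppose that some $A_\sigma$ is invertible in the closed disc. Its inverse is then analytic inside, and the maximum principle gives $\|A_\sigma(\zeta)^{-1}\|\le1/\delta$ for all $|\zeta|\le1$. Consequently, every $A_{\sigma'}$ at distance less than $\delta$ from $A_\sigma$ is also invertible in the closed disc. Starting from $A_{\alpha_0}\equiv B_0$, we reach $A_{\alpha_k}=A$ in finitely many such steps.
\qed\end{pf}

\begin{lem}\label{lem:end}
Under the assumptions of Lemma~\ref{lem:inv}, $\|A(r)-J_k\|\le5/64$.
\end{lem}
\begin{pf}
By \eqref{parts}, $A(r)=B_0-\int_0^\pi M'(\alpha)q(\alpha)\,d\alpha$, where
$$
q(\alpha)=\frac2\pi\sum_{j=1}^\infty\frac{\sin j\alpha}{j}\,r^j
=\frac2\pi\arctan\Big(\frac{1+r}{1-r}\tan\frac\alpha2\Big)-\frac\alpha\pi .
$$
The last equality is obtained by integrating the Poisson kernel. Since $\pi/2-\arctan y\le1/y$ for $y>0$, we have
$$
0\le1-q(\alpha)\le\frac\alpha\pi+\frac{4(1-r)}{\pi\alpha}.
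$$
Using $J_k=B_0-\int_0^\pi M'(\alpha)\,d\alpha$ and \eqref{slope}, we get
$$
\|A(r)-J_k\|\le\int_{\alpha_k}^{\alpha_0}\frac\beta\alpha\,(1-q(\alpha))\,d\alpha
\le\delta+\frac{1-r}{\alpha_k}.
$$
By \eqref{param}, $\alpha_k\ge\alpha_m=\delta e^{-\pi H/2}e^{-5\pi/64}$ and $1-r\le\delta e^{-\pi H/2}/21$. As $e^{5\pi/64}<21/16$, the right-hand side is at most $1/64+1/16$.
\qed\end{pf}

We now take into account the truncation of the series and the errors of the differences. No bound on $\|B_0\|$ is needed for this.

\begin{lem}\label{lem:solve}
Under the assumptions of Lemma~\ref{lem:inv}, the vector $p$ returned by Algorithm~1 satisfies
$$
\|p\|\le2\|b\|\qquad\textrm{and}\qquad\|J_kp-b\|\le\|b\|/4 .
$$
\end{lem}
\begin{pf}
Since $\|B_0^{-1}F_0\|\le H$, we have $\tau\le\delta^2/N^2$. By P2, $\|D_l(w)-J_lw\|\le\tau\|w\|/2$. Let $V=\max_{j\le N}\|v_j\|$. The computed vectors satisfy
$$
B_0v_j+\sum_{\nu=1}^jM_\nu v_{j-\nu}=d_j,\qquad j=1,\ldots,N,
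$$
with
$$
\|d_j\|\le\frac\tau2\sum_{\nu=1}^j\sum_{l=0}^k|c_{l\nu}|\,V\le\tau NV\le\frac{\delta^2V}{N}.
$$
For $v(\zeta)=\sum_{j=0}^Nv_j\zeta^j$, this means that
\begin{equation}\label{product}
A(\zeta)v(\zeta)=b+\sum_{j=1}^\infty d_j\zeta^j,
\end{equation}
where $d_j=\sum_{\nu=0}^NM_{j-\nu}v_\nu$ for $j>N$.

By Lemma~\ref{lem:inv} and Cauchy's inequalities, the Taylor coefficients of $A(\zeta)^{-1}$ have norms at most $1/\delta$. We multiply \eqref{product} by $A(\zeta)^{-1}$ and compare the coefficients up to degree $N$. This gives $V\le(\|b\|+\delta^2V)/\delta$. Hence $V\le2\|b\|/\delta$ and $\sum_{j\le N}\|d_j\|\le2\delta\|b\|$.

For $j\ge1$, we have $\|M_j\|\le2\max_\varphi\|M(\varphi)-B_0\|\le4H=1/(16\delta)$. Therefore $\|d_j\|\le N\|b\|/(4\delta^2)$ for $j>N$. Also, $\sum_{j>N}r^j\le\delta Ne^{-1/\delta}$ and $N\le22\,\delta^{-2}e^{\pi H/2}$. Thus
$$
\sum_{j>N}r^j\|d_j\|\le\frac{N^2e^{-1/\delta}}{4\delta}\|b\|
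\le121(64H)^5e^{-60H}\|b\|\le\delta\|b\| .
$$
Setting $\zeta=r$ in \eqref{product}, we obtain $\|A(r)p-b\|\le3\delta\|b\|$. By Lemma~\ref{lem:end},
$$
\|J_kp-b\|\le\frac3{64}\|b\|+\frac5{64}\|p\| .
$$
Since $\|J_kp\|\ge\frac{63}{64}\|p\|$ by \eqref{Minv}, it follows that $\|p\|\le\frac{67}{58}\|b\|$. Both assertions follow.
\qed\end{pf}

The lemmas lead to our first main result.

\begin{thm}\label{thm:upper}
Let $\mathcal X$ and $\mathcal Y$ be real Banach spaces, and let $F:\mathcal X\rightarrow\mathcal Y$ satisfy P1--P3 with $h=L\|F_0\|/\mu^2\ge1$. Then, for every $\varepsilon\in(0,1)$, Algorithm~2 with $B_0=F'(x_0)$ returns a point satisfying \eqref{goal} after at most
$$
C\,h^4e^{\pi h/2}\left(h^3+\ln\frac1\varepsilon\right)
$$
evaluations of $F$, where $C$ is an absolute constant.
\end{thm}
\begin{pf}
We first bound the work done for one value of $H$, whether or not this value is abandoned. Each while-loop starts with $\|F(z)-\bar F_{k+1}\|\le2\|F_0\|/m$, and each accepted step at least halves this quantity. Hence Algorithm~1 is called at most
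$$
m\lceil\log_2(2/\delta)\rceil+\lceil\log_2(1/\varepsilon)\rceil=O(H^3+\ln(1/\varepsilon))
$$
times. One call and the subsequent test take at most $mN+1=O(H^4e^{\pi H/2})$ evaluations. Summation over $H\le\lceil h\rceil$ gives the stated bound. Any returned point satisfies \eqref{goal}, because $\bar F_m=0$. It remains to show that the value $H=\lceil h\rceil$, if reached, is not abandoned.

Increase $L$ so that $h=H$, and replace $F(x)$ by $(L/\mu^2)F(\mu x/L)$. Then \eqref{normal} holds. We proceed by induction on $k$. Suppose that \eqref{nodes} holds, as it does for $k=0$.

The while-loop for this $k$ starts with $\|b\|\le2\delta$. As long as its steps are accepted, Lemma~\ref{lem:solve} bounds the lengths of the successive trial steps by $4\delta,2\delta,\delta,\ldots$. So $z$ and $z+p$ stay within $8\delta$ of $x_k$, and hence within $10\delta$ of $\bar x_{k+1}$. By P2 and Lemma~\ref{lem:solve},
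$$
\|F(z+p)-\bar F_{k+1}\|\le\|J_kp-b\|+8\delta\|p\|
\le\Big(\frac14+16\delta\Big)\|b\|\le\frac12\|b\| .
$$
Thus every step is accepted, and the loop terminates.

If $k<m-1$, it terminates with $\|F(x_{k+1})-F(\bar x_{k+1})\|\le\delta H/m=\delta^2$. For $\rho=\|x_{k+1}-\bar x_{k+1}\|\le10\delta$, assumptions P2 and P3 give $\delta^2\ge\rho-\rho^2/2\ge\rho/2$. This is \eqref{nodes} for $k+1$.
\qed\end{pf}

\section{Lower bounds}
\label{sec:lower}
From now on, the norm in $\mathbb{R}^n$ is Euclidean. Our examples have $x=(t,z)\in\mathbb{R}\times\mathbb{R}^{n-1}$, $x_0=0$ and
\begin{equation}\label{form}
F(t,z)=\big(t-t_*,\ G(t)z-w\big).
\end{equation}
Here $G(t)^{-1}$ is bounded on $\mathbb{R}$, $\|G'(t)\|\le L_1$, and $G'$ is $L_2$-Lipschitz. We have
\begin{equation}\label{jac}
F'=\begin{pmatrix}1&0\\G'z&G\end{pmatrix},\qquad
(F')^{-1}=\begin{pmatrix}1&0\\-G^{-1}G'z&G^{-1}\end{pmatrix}.
\end{equation}
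Take two points of the cylinder $\|z\|\le Z$ which differ by $(\Delta t,\Delta z)$. The difference of their Jacobians maps a vector $(a,v)$ to a vector of norm at most
$$
L_2Z|a||\Delta t|+L_1\big(|a|\,\|\Delta z\|+|\Delta t|\,\|v\|\big).
$$
By the Cauchy-Schwarz inequality, $F'$ has on this cylinder the Lipschitz constant
\begin{equation}\label{lip}
L_1+L_2Z .
\end{equation}
Every such $F$ satisfies the level set assumptions for every $\eta$. Its Newton path is $t=\lambda t_*$, $z=\lambda G(\lambda t_*)^{-1}w$.

We begin with quasi-Newton iterations of the form
\begin{equation}\label{QN}
\begin{gathered}
B_kp_k=-F(x_k),\qquad x_{k+1}=x_k+\lambda_kp_k,\\
B_{k+1}=B_k+\big(F(x_{k+1})-F(x_k)-\lambda_kB_kp_k\big)c_k^T .
\end{gathered}
\end{equation}
The vectors $c_k$ are arbitrary, provided that the matrices stay nonsingular. Of the step lengths we require only that, for a fixed $\sigma_1>0$,
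\begin{equation}\label{first}
\|F(x_0+p_0)\|\le\|F_0\|-\sigma_1\|p_0\|^2\quad\Rightarrow\quad\lambda_0=1 .
\end{equation}
This covers all the methods in \cite{lf-00,bk-18}. The next result adapts the cyclic shift example for Krylov solvers \cite{nrt-92}.

\begin{prop}\label{prop:QN}
For every $n\ge3$ and $\sigma_1>0$, there is a mapping which satisfies the level set assumptions and P1--P3, with $h$ bounded by an absolute constant, such that every iteration \eqref{QN}--\eqref{first} with $B_0=F'(x_0)$ has $\|F(x_k)\|\ge\|F_0\|/\sqrt5$ for all $k\le n-2$.
\end{prop}
\begin{pf}
Let $e_1,\ldots,e_{n-1}$ be the coordinate vectors of $\mathbb{R}^{n-1}$. Define $Qe_j=e_{j+1}$ for $j<n-1$ and $Qe_{n-1}=\pm e_1$, with the sign chosen so that $\det Q=1$. Then $Q=e^S$ for a real skew-symmetric $S$ with $\|S\|\le\pi$. In \eqref{form}, take $t_*=1$, $G(t)=e^{tS}$ and $w=e_1/2$. By \eqref{jac} and \eqref{lip}, P1--P3 hold with $\mu=1/(1+\pi/2)$ and $L=\pi+2\pi^2$.

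We have $B_0=I$, $\|F_0\|=\sqrt5/2$ and $\|F(x_0+p_0)\|=\sqrt2/2$. Replacing $F(x)$ by $\gamma F(x/\gamma)$ preserves $h$ and $B_0$, and for small $\gamma>0$ it makes the inequality in \eqref{first} true. So $\lambda_0=1$. The rest of the argument does not depend on the scale, and we write it for $\gamma=1$.

Let $E_k=\{0\}\times\mathrm{span}\{e_1,\ldots,e_k\}$. We claim that, for $1\le k\le n-2$,
$$
x_k\in(1,0)+E_k,\qquad F(x_k)\in E_{k+1},\qquad\mathrm{range}(B_k-I)\subseteq E_{k+1}.
$$
This holds for $k=1$, since $x_1=(1,e_1/2)$ and $B_1=I+F(x_1)c_0^T$. If it holds for some $k<n-2$, then $p_k=-F(x_k)-(B_k-I)p_k\in E_{k+1}$, and \eqref{QN} gives the claim for $k+1$. Writing $x_k=(1,z_k)$, we see that $Qz_k$ is orthogonal to $e_1$. Hence $\|F(x_k)\|\ge1/2$.
\qed\end{pf}

We turn to arbitrary deterministic methods. Such a method may choose each evaluation point in any way from $x_0$, $F_0$, the matrix $B_0$, the constants $L$ and $\mu$, and the values already seen.

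For $0<\theta\le1/8$, let $\Gamma$ be the segment $[0,e^{\mathrm{i}\theta}]$ in the complex plane. Together with its mirror image $[0,e^{-\mathrm{i}\theta}]$, it bounds a narrow sector. The following lemma says that a rational function of moderate degree, with poles on the negative axis, cannot be small on $\Gamma$ and equal to one deep inside this sector.

\begin{lem}\label{lem:green}
For each $u_*\in(0,1)$, there is a probability measure $\omega$ on $\Gamma$, without atoms, with the following property. Let $R$ be a rational function with real coefficients and $R(u_*)=1$. Suppose that it has at most $d$ poles on the Riemann sphere, counted with multiplicity, and that each of them is negative or infinite. Then
$$
\|R\|_{L^2(\omega)}\ge\exp\left(-2d\,u_*^{\pi/(2\theta)}\right).
$$
\end{lem}
\begin{pf}
We use the basic properties of Green's functions and harmonic measure \cite[Chapter~4]{r-95}. Let $\mathcal D$ be the complement of the two segments in the Riemann sphere. It is simply connected. Let $g$ be its Green's function, and let $p$ be negative or infinite.

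The domain $\mathcal D$ lies in the complement of $\Gamma$, which is mapped conformally onto the right half-plane by $\phi(u)=\sqrt{1-e^{\mathrm{i}\theta}/u}$. We have $|\phi(p)|\ge1$. On the arc $|u|=1$, $|\arg u|<\theta$, we have $|\phi(u)|\le\sqrt{2\theta}\le1/2$. Since Green's function increases with the domain, on this arc
$$
g(u,p)\le\ln\left|\frac{\phi(u)+\overline{\phi(p)}}{\phi(u)-\phi(p)}\right|\le\ln3 .
$$
In the sector $|u|<1$, $|\arg u|<\theta$, the function $g(\cdot,p)$ is bounded and harmonic, and it vanishes on the two sides. The map $u\mapsto u^{\pi/(2\theta)}$ takes the sector to a half-disc. It shows that the harmonic measure of the arc, relative to the sector, equals $\frac4\pi\arctan u_*^{\pi/(2\theta)}$ at $u_*$. Therefore
\begin{equation}\label{green}
g(u_*,p)\le\frac{4\ln3}{\pi}\,u_*^{\pi/(2\theta)}\le2u_*^{\pi/(2\theta)} .
\end{equation}

Take the harmonic measure of $\mathcal D$ at $u_*$, which has no atoms, and let $\omega$ be obtained from it by reflecting the lower segment onto $\Gamma$. The function $\ln|R|-\sum_pg(\cdot,p)$, where $p$ runs over the poles of $R$, is subharmonic and bounded above in $\mathcal D$. Its boundary values are $\ln|R|$. Since $|R(\bar u)|=|R(u)|$, we get
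$$
-\sum_pg(u_*,p)\le\int\ln|R|\,d\omega\le\ln\|R\|_{L^2(\omega)},
$$
where the last step is Jensen's inequality. It remains to apply \eqref{green}.
\qed\end{pf}

Next we build a path of matrices for which all products that a method can compute are represented by such rational functions.

\begin{lem}\label{lem:oracle}
Let $0<\theta\le1/8$, $\Xi\ge5$, and let $T\ge1$ and $n\ge8T+5$ be integers. Let $b\in\mathbb{R}^{n-1}$ be a unit vector. Consider a deterministic procedure which, for $k=1,\ldots,T$, chooses $(\xi_k,z_k)\in\mathbb{R}\times\mathbb{R}^{n-1}$ and is then told $W(\xi_k)z_k$. There is a continuously differentiable matrix function $W$ on $\mathbb{R}$ such that $W(0)=I$,
\begin{equation}\label{Wbounds}
\|W(\xi)^{-1}\|\le\cot\frac\theta2,\qquad
\|W'(\xi)\|\le\kappa:=\frac1{2\cos^2(\theta/2)},
\end{equation}
$W'$ is $3\kappa$-Lipschitz, and
\begin{equation}\label{resid}
\|\gamma W(\xi_k)z_k-b\|\ge\exp\left(-4Te^{-\pi(\Xi-4)/(2\theta)}\right)
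\end{equation}
for all real $\gamma$ and all $k\le T$ with $\xi_k\ge\Xi$.
\end{lem}
\begin{pf}
\emph{Scalar multipliers.} Define $s(\xi)$ by $s(0)=0$ and
$$
s'(\xi)=\begin{cases}
\xi/8,&0\le\xi\le2,\\
e^{\xi-2}/4,&2\le\xi\le\Xi-1,\\
e^{\Xi-3}(\Xi-\xi)/4,&\Xi-1\le\xi\le\Xi,\\
0,&\textrm{otherwise.}
\end{cases}
$$
Then $s\ge0$ and $s'$ is continuous. Both $s'$ and $|s''|$, where the latter exists, are at most $\hat s=\max\{s,1/4\}$. For $\xi\ge\Xi$, $s$ has the constant value $s_*=\frac38e^{\Xi-3}\ge e^{\Xi-4}$. Put
$$
a_\xi(u)=\frac{1-s(\xi)u}{1+s(\xi)u}.
$$
Let $u\in\Gamma$ and $y=s|u|$. From $|1\pm su|^2=1\pm2y\cos\theta+y^2$ we get $|a_\xi(u)|\ge\tan(\theta/2)$ and $|1+su|\ge(1+y)\cos(\theta/2)$. Furthermore, $\hat s|u|\le\max\{y,1/4\}$, and this number exceeds neither $(1+y)^2/4$ nor $|1+su|$. Hence
\begin{equation}\label{abounds}
|\partial_\xi a_\xi|\le\frac{2\hat s|u|}{|1+su|^2}\le\kappa,\qquad
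|\partial_\xi^2a_\xi|\le\frac{2\hat s|u|}{|1+su|^2}+\frac{4\hat s^2|u|^2}{|1+su|^3}\le3\kappa .
\end{equation}

\emph{Answering the queries.} Let $\omega$ be given by Lemma~\ref{lem:green} for $u_*=1/s_*$. We regard complex $L^2$ spaces as real Hilbert spaces. After $k$ queries, set $Q_k(u)=\prod_{j=1}^k(1+s(\xi_j)u)$ and
$$
\mathcal R_k=\{P/Q_k:\ \deg P\le2k\},\qquad
\mathcal R_k^+=\{P/Q_k:\ \deg P\le2k+1\},
$$
where $P$ denotes a real polynomial. These are subspaces of $L^2(\omega)$ of dimensions $2k+1$ and $2k+2$. Whatever $\xi_{k+1}$ is,
$$
\mathcal R_k\subset\mathcal R_k^+\subset\mathcal R_{k+1}
\qquad\textrm{and}\qquad a_{\xi_{k+1}}\mathcal R_k^+\subset\mathcal R_{k+1}.
$$

We maintain a linear isometric embedding $U:\mathcal R_k\rightarrow\mathbb{R}^{n-1}$, starting with $U1=b$. When $(\xi_{k+1},z_{k+1})$ is chosen, we extend $U$ isometrically to $\mathcal R_k^+$ so that its range contains $z_{k+1}$. The one extra dimension suffices for this. Write $z_{k+1}=Uf_{k+1}$. We then extend $U$ isometrically to $\mathcal R_{k+1}$ in any way, and answer $U(a_{\xi_{k+1}}f_{k+1})$.

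\emph{Realizing the answers.} For $f\in\mathcal R_T$, the function $|f(\rho e^{\mathrm{i}\theta})|^2$ is a linear combination of the $4T+1$ continuous functions
$$
\rho^j/|Q_T(\rho e^{\mathrm{i}\theta})|^2,\qquad j=0,\ldots,4T,\quad 0\le\rho\le1 .
$$
The vector of their integrals with respect to $\omega$ lies in the convex hull of the compact curve which they trace in $\mathbb{R}^{4T+1}$. By Carath\'eodory's theorem, it is a convex combination of at most $4T+2$ points of the curve. So there is a measure $\omega'$ on $\Gamma$, supported on at most $4T+2$ points, which induces the same norm on $\mathcal R_T$ as $\omega$.

The real dimension of $L^2(\omega')$ is at most $8T+4\le n-1$. Thus $U$ extends to an isometric embedding of $L^2(\omega')$ into $\mathbb{R}^{n-1}$. Define $W(\xi)Uf=U(a_\xi f)$ for $f\in L^2(\omega')$, and let $W(\xi)$ be the identity on the orthogonal complement of the range of $U$. This $W$ reproduces all the answers, so the procedure makes the same queries when it is run on $W$. Since $a_0=1$, we have $W(0)=I$. The bounds on $W^{-1}$ and $W'$ follow from $|a_\xi|\ge\tan(\theta/2)$ and \eqref{abounds}.

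Finally, let $\xi_k\ge\Xi$. The left-hand side of \eqref{resid} is the $L^2(\omega)$ norm of $R=1-\gamma a_{\xi_k}f_k\in\mathcal R_T$. This function has at most $2T$ poles, all negative or infinite, and $R(u_*)=1$ because $a_{\xi_k}(u_*)=0$. Lemma~\ref{lem:green} and the inequality $u_*\le e^{4-\Xi}$ give \eqref{resid}.
\qed\end{pf}

Our second main result shows that the exponent in Theorem~\ref{thm:upper} cannot be reduced.

\begin{thm}\label{thm:lower}
Let $h\ge400$, $0<\varepsilon\le h^{-3}$ and $n\ge13$. For every deterministic method, there is a mapping $F:\mathbb{R}^n\rightarrow\mathbb{R}^n$ which satisfies the level set assumptions and P1--P3 with $L\|F_0\|/\mu^2\le h$, and for which the cost of the method exceeds
\begin{equation}\label{lower}
\frac18\min\left\{n-5,\ e^{\pi h/2-24\sqrt h}\ln\frac1\varepsilon\right\}.
\end{equation}
\end{thm}
\begin{pf}
Let $T$ be the integer part of \eqref{lower}; note that $T\ge1$. Put
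$$
\theta=h^{-1/2},\qquad t_*=h-10\sqrt h,\qquad\Xi=(t_*-1)\sin\theta .
$$
Since $\sin\theta\ge\theta(1-\theta^2/6)$, we have
\begin{equation}\label{Xi}
(\Xi-4)/\theta\ge t_*-2-4\sqrt h\ge h-15\sqrt h .
\end{equation}
In particular, $\Xi\ge5$. Fix a unit vector $b$, and consider \eqref{form} with
$$
G(t)=\cot(\theta/2)\,W(t\sin\theta),\qquad w=\theta b .
$$
Neither $F_0$ nor $B_0=\mathrm{diag}(1,\cot(\theta/2)I)$ depends on $W$, and the constants $L$ and $\mu$ chosen below do not either. One evaluation of $F$ requires one product with $W$. The first $T$ evaluations of the method therefore define a procedure as in Lemma~\ref{lem:oracle}. We take the $W$ provided by that lemma.

Since $\kappa\cot(\theta/2)\sin\theta=1$, we have $\|G^{-1}\|\le1$ and may take $L_1=1$, $L_2=3\theta$. On the Newton path, $\|z\|\le\theta$. By \eqref{jac}, the Jacobian there is within $\theta$ of $\mathrm{diag}(1,G)$, so P3 holds with $\mu=1-\theta$. By \eqref{lip} with $Z=2$, P2 holds with $L=1+6\theta$. Also, $\|F_0\|\le t_*+\theta\le h(1-9\theta)$. Hence
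$$
\frac{L\|F_0\|}{\mu^2}\le\frac{(1+6\theta)(1-9\theta)}{(1-\theta)^2}\,h\le h .
$$

Let $(t,z)$ be one of the first $T$ evaluation points. If $t<t_*-1$, then $\|F(t,z)\|>1>\varepsilon\|F_0\|$. Otherwise $t\sin\theta\ge\Xi$. Then \eqref{resid}, \eqref{Xi} and $15\pi/2<24$ give
$$
\|F(t,z)\|\ge\theta\exp\left(-4Te^{-\pi h/2+24\sqrt h}\right)
\ge\theta\sqrt\varepsilon\ge\varepsilon h>\varepsilon\|F_0\| .
$$
Thus the cost is at least $T+1$.
\qed\end{pf}

Let $E(n,h,\varepsilon)$ denote the least worst-case cost of a deterministic method on the problems in the Euclidean space $\mathbb{R}^n$ which satisfy P1--P3 with $L\|F_0\|/\mu^2\le h$. Theorems~\ref{thm:upper} and \ref{thm:lower} immediately give the following.

\begin{corl}\label{cor:main}
Uniformly for $h\ge400$ and $0<\varepsilon\le h^{-3}$,
$$
\sup_nE(n,h,\varepsilon)=e^{\pi h/2+O(\sqrt h)}\ln\frac1\varepsilon .
$$
Moreover, let $\gamma>0$ be fixed and $n\rightarrow\infty$. If $\gamma\le2/\pi$, then
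$$
E(n,\gamma\ln n,1/n)=n^{\pi\gamma/2+o(1)} .
$$
If $\gamma>2/\pi$, then $E(n,\gamma\ln n,1/n)>(n-5)/8$ for all large $n$.
\end{corl}

The mappings in Theorem~\ref{thm:lower} have worse constants on $\Omega$ than near the Newton path. Our last result shows that the dimension-free cost remains superpolynomial when the same constants are required on all of $\Omega$, even if only a fixed reduction of the residual is wanted.

\begin{thm}\label{thm:level}
For every $\eta>0$, there are $c>0$ and $h_0$ with the following property. Let $h\ge h_0$, and let the integers $T$ and $n$ satisfy $1\le T\le e^{c\sqrt h}$ and $n\ge8T+5$. For every deterministic method, there are $F$, $L$ and $\mu$ with $L\|F_0\|/\mu^2=h$ such that
\begin{description}
\item[(a)] the set $\Omega$ in \eqref{Omega} is bounded;
\item[(b)] $F'$ is $L$-Lipschitz and $\|(F')^{-1}\|\le1/\mu$ on a convex set containing all points within distance $\mu/L$ of $\Omega$;
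\item[(c)] $\|F(x)\|>\|F_0\|/7$ at each of the first $T$ evaluation points.
\end{description}
\end{thm}
\begin{pf}
Apply Lemma~\ref{lem:oracle} with $\theta=1/8$ to the mapping
$$
F(t,z)=\big(t-2\Xi,\ \Xi\,(W(t)z-b)\big).
$$
Here $\|F_0\|=\sqrt5\,\Xi$, $\|W^{-1}\|\le16$ and $\kappa\le1$. On $\Omega$ we have $\|z\|\le Z-1$, where $Z=1+16(1+\sqrt5e^\eta)$. By \eqref{jac} and \eqref{lip}, property (b) holds on the cylinder $\|z\|\le Z$ with $\mu=1/(17+16Z)$ and $L=\Xi(1+3Z)$. Thus $L\|F_0\|/\mu^2=C_\eta\Xi^2$, where $C_\eta$ depends only on $\eta$. We choose $\Xi=\sqrt{h/C_\eta}$.

For suitable $c$ and $h_0$, we have $\Xi\ge5$ and $4T\le e^{4\pi(\Xi-4)}$. An evaluation point with $t<\Xi$ has $\|F\|>\Xi$. One with $t\ge\Xi$ has $\|F\|\ge\Xi/e$ by \eqref{resid}. Since $e\sqrt5<7$, property (c) follows.
\qed\end{pf}

\section{Conclusions}
\label{sec:concl}
Under assumptions P1--P3, which in $\mathbb{R}^n$ follow from those used for the global convergence of multipoint secant and interpolation methods, function values and the initial Jacobian suffice for solving \eqref{system} at a cost bounded in terms of $h$ and $\varepsilon$ alone. For deterministic methods and $\varepsilon\le h^{-3}$, the best such bound is $e^{\pi h/2+O(\sqrt h)}\ln(1/\varepsilon)$ as $h\rightarrow\infty$. It is attained by taking new differences at the earlier iterates, whereas the secant iterations \eqref{QN}--\eqref{first} have no dimension-free bound at all.

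Algorithm~2 was designed for this worst-case statement and has not been tested numerically. Its constants are large, it stores $N+1$ coefficient vectors, and its difference step is exponentially small in $H$. Two questions remain open. The first is whether randomization can reduce the exponent. The second is the true dimension-free cost when $L$ and $\mu$ are valid on the whole level set, in the sense of Theorem~\ref{thm:level}. For a fixed $\varepsilon\le1/7$, our results place it between $e^{c\sqrt h}$ and $O(h^7e^{\pi h/2})$.

\begin{thebibliography}{99}

\bibitem{b-65}
C.G. Broyden, A class of methods for solving nonlinear simultaneous equations, Math. Comp. 19 (1965) 577--593.

\bibitem{gs-78}
D.M. Gay, R.B. Schnabel, Solving systems of nonlinear equations by Broyden's method with projected updates, in: Nonlinear Programming 3, Academic Press, 1978, pp. 245--281.

\bibitem{lf-00}
D.-H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optim. Methods Softw. 13 (2000) 181--201.

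\bibitem{bk-18}
O. Burdakov, A. Kamandi, Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations, arXiv:1712.01142 (2017).

\bibitem{or-70}
J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.

\bibitem{n-07}
Yu. Nesterov, Modified Gauss-Newton scheme with worst case guarantees for global performance, Optim. Methods Softw. 22 (2007) 469--483.

\bibitem{pt-17}
B. Polyak, A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810 (2017).

\bibitem{yg-26}
N. Yudin, A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026).

\bibitem{kk-04}
D.A. Knoll, D.E. Keyes, Jacobian-free Newton-Krylov methods: a survey of approaches and applications, J. Comput. Phys. 193 (2004) 357--397.

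\bibitem{nrt-92}
N.M. Nachtigal, S.C. Reddy, L.N. Trefethen, How fast are nonsymmetric matrix iterations?, SIAM J. Matrix Anal. Appl. 13 (1992) 778--795.

\bibitem{g-87}
A. Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, SIAM J. Numer. Anal. 24 (1987) 684--705.

\bibitem{ks-91}
C.T. Kelley, E.W. Sachs, A new proof of superlinear convergence for Broyden's method in Hilbert space, SIAM J. Optim. 1 (1991) 146--150.

\bibitem{jm-24}
R. Jiang, A. Mokhtari, Online learning guided quasi-Newton methods with global non-asymptotic convergence, arXiv:2410.02626 (2024).

\bibitem{h-75}
O.H. Hald, On a Newton-Moser type method, Numer. Math. 23 (1975) 411--426.

\bibitem{env-85}
M. Eiermann, W. Niethammer, R.S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, Numer. Math. 47 (1985) 505--533.

\bibitem{b-16}
A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, 2016.

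\bibitem{b-40}
H.W. Bode, Relations between attenuation and phase in feedback amplifier design, Bell System Tech. J. 19 (1940) 421--454.

\bibitem{n-92}
A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153--175.

\bibitem{dtt-98}
T.A. Driscoll, K.-C. Toh, L.N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998) 547--578.

\bibitem{r-95}
T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
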